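\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\BB}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\rob}{rob}
\DeclareMathOperator{\gph}{gph}

\title{GENERIC NONLINEAR REGULARITY OF $C^{1,\alpha}$ SYSTEMS\\ UNDER AFFINE PERTURBATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized equation $y\in f(x)+Ax+G(x)$ is studied, where $f:\R^n\to\R^m$ has a locally $\alpha$-H\"older derivative and $G$ has a closed semialgebraic graph. We prove that, for almost every pair $(A,y)$, it has an error bound on bounded sets with modulus $(\log(1/t))^{-\gamma}$ for small residuals $t$, and that each of its solutions survives small continuous perturbations. This holds for every $\alpha>0$ in all dimensions. Two examples with $G=0$ show that neither the passage to a non-power modulus nor the H\"older assumption can be avoided. If $n>m\ge2$ and $\alpha$ is small, all power error bounds can fail for almost every $(A,y)$. If $m\ge3$ and $n\ge m+2$, there is a $C^1$ mapping for which even openness fails at some solution for almost every $(A,y)$. An application to exact penalization is given.
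\end{abstract}

\section{Introduction}

Regularity estimates tell how far an approximate solution of an inclusion $y\in F(x)$ is from an exact one. In their nonlinear form they read
\begin{equation}\label{reg}
d(x,F^{-1}(y))\le\mu\big(d(y,F(x))\big),
\end{equation}
where $\mu$ is a \emph{functional modulus}. A linear $\mu$ corresponds to the conventional theory \cite{DR}. Power moduli are treated, for instance, in \cite{FQ,Rou}. General moduli appear in the models of Ioffe \cite{Iof13} and of Khanh, Kruger and Thao \cite{KKT}, where \eqref{reg} is required on a prescribed set of pairs $(x,y)$. Fixing $y$ gives \emph{subregularity}, that is, an error bound. Fixing a solution $x$ gives \emph{semiregularity}, a quantitative form of openness at that point; cf.\ \cite{CFK} and \cite[Section~6]{KKT}.

These models are meant for problems where linear estimates fail, and \cite{KKT} supplies criteria for verifying \eqref{reg} with a given $\mu$. This leaves a prior question. Does a typical problem of this kind satisfy any such estimate, and is anything beyond power moduli needed to describe it?

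The known answers require either smoothness or tameness. By Sard's theorem \cite{Sard}, linear regularity holds for almost every right-hand side if $f:\R^n\to\R^m$, $n\ge m$, is of class $C^{n-m+1}$. This can be lowered to $C^{n-m,1}$ \cite{Bates}, but the number of derivatives has to grow with $n-m$; see \cite{Whi,FKR}. Ioffe \cite{Iof07,Iof08} extended Sard's theorem to tame set-valued mappings and to their sums with sufficiently smooth ones. For semialgebraic mappings with closed graph, openness already implies regularity with a power modulus \cite{LP}. If one perturbs $f$ by a linear mapping as well, a dimension count gives linear regularity for $f\in C^{1,1}$ (Remark~\ref{C11}). That count breaks down when the derivative is only H\"older continuous.

In this article, we study this remaining range. Consider
\begin{equation}\label{GE}
y\in F_A(x):=f(x)+Ax+G(x),
\end{equation}
where $A$ is an $m\times n$ matrix and $G:\R^n\rightrightarrows\R^m$ has a closed semialgebraic graph. This covers equations, and also constraint systems and variational inequalities over semialgebraic sets. No tameness is required of $f$. We establish three facts.

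1) If $f$ is locally $C^{1,\alpha}$ for some $\alpha>0$, then for almost every $(A,y)$ the mapping $F_A$ is subregular and semiregular at every solution of \eqref{GE}, with modulus
\begin{equation}\label{mu}
\mu(t)=(\log(1/t))^{-\gamma},\qquad \mu(0)=0,
\end{equation}
where $\gamma>0$ depends only on $n,m,\alpha$. The same modulus controls the effect of arbitrary small continuous perturbations (Theorem~\ref{main}). Thus the stability consequences of transversality survive, in nonlinear form, under a smoothness assumption independent of the dimensions.

2) Power moduli do not suffice. If $n>m\ge2$ and $\alpha>0$ is small, there is a locally $C^{1,\alpha}$ mapping $f$ such that, for almost every $(A,y)$, the equation $f(x)+Ax=y$ has a solution at which no H\"older error bound holds (Theorem~\ref{nopower}).

3) The case $\alpha=0$ is different. If $m\ge3$ and $n\ge m+2$, there is a $C^1$ mapping $f$ such that, for almost every $(A,y)$, the mapping $f+A$ is not open at some solution of $f(x)+Ax=y$ (Theorem~\ref{noopen}).

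To our knowledge, all three statements are new. The first two exhibit a standard class of problems whose typical behaviour is captured by general functional moduli and by no power modulus.

Our methods come from geometric measure theory and additive combinatorics. The parameters $(A,y)$ for which a given $x$ solves $f(x)+Ax=y$ form an affine subspace. Away from the degenerate values of $A$, it consists of parameters at which this solution is stable. The unstable parameters therefore resemble a Nikodym set. We bound their measure by an induction over scales. It uses the energy computation behind the Marstrand--Kaufman projection theorem \cite{Mar,Kau68}, whose logarithmic loss, familiar from \cite{Cor}, we cancel by averaging over the size of the perturbation. The examples use tree-like mappings in the tradition of Whitney \cite{Whi} and Kaufman \cite{Kau79}. The first also uses Behrend's idea \cite{Beh} of convexity in the digits of a number; for related point--line problems see \cite{CPZ,HPVZ}. The second uses the Venetian blind construction \cite{Fal} in a digit form close to Sawyer's \cite{Saw}.

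The article is organized as follows. Section~\ref{S2} proves the regularity theorem. Sections~\ref{S3} and \ref{S4} contain the two examples. Section~\ref{S5} applies the results to optimization, and Section~\ref{S6} lists some open questions.

All norms are Euclidean, including those of matrices. $B(x,r)$ and $\overline B(x,r)$ are the open and closed balls, and $|E|$ is the Lebesgue measure of a set $E$. We write $\PP:=\R^{m\times n}\times\R^m$, identify $(A,y)\in\PP$ with the affine mapping $x\mapsto Ax-y$, and denote by $\BB$ the closed unit ball of $\PP$. A mapping is \emph{open at} $x$ if it sends neighbourhoods of $x$ to neighbourhoods of its value. The constant $C$ may change from line to line.

\section{Regularity with a logarithmic modulus}\label{S2}

\begin{theorem}\label{main}
Let $0<\alpha\le1$. There is a $\gamma=\gamma(n,m,\alpha)>0$ with the following property. Suppose that $f:\R^n\to\R^m$ is locally $C^{1,\alpha}$ and $G:\R^n\rightrightarrows\R^m$ has a closed semialgebraic graph. Then, for almost every $(A,y)\in\PP$ and every bounded $U\subset\R^n$, there is a $t_0\in(0,1/e)$ such that, whenever
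\[
0<t<t_0,\qquad x\in U,\qquad d(y,F_A(x))<t
\]
and $g:\overline B(x,1)\to\R^m$ is continuous with $|g|<t$, there is an $x'$ satisfying
\[
y\in F_A(x')+g(x')\quad\mbox{and}\quad |x'-x|\le(\log(1/t))^{-\gamma}.
\]
\end{theorem}

With $g=0$, this gives \eqref{reg} with modulus \eqref{mu} for all $x\in U$ with small residual. With $x$ a solution and $g$ constant, it gives $d(x,F_A^{-1}(y'))\le\mu(|y'-y|)$ for $y'$ near $y$.

\subsection{Basic estimates}
Fix $R>0$ and set $Z:=\gph G\cap\overline B(0,R)$. For $w=(x,z)\in Z$, denote
\[
\varphi_A(w):=f(x)+Ax+z.
\]
Semialgebraicity is used only in the next lemma.

\begin{lemma}\label{strat}
There is a compact set $Z_0\subset Z$ of zero $m$-dimensional Hausdorff measure such that each point of $Z\setminus Z_0$ has a compact neighbourhood $\Sigma$ in $Z$ with the following property. There are injective linear mappings $V(w):\R^m\to\R^{n+m}$, continuous in $w\in\Sigma$, and a continuous $\Psi:\Sigma\times\overline B(0,1)\to Z$ such that
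\[
|\Psi(w,\tau)-w-V(w)\tau|\le C|\tau|^2.
\]
\end{lemma}

\begin{proof}
By Parusi\'nski's theorem \cite{Par}, a compact subanalytic set has a Lipschitz stratification. This is a filtration by closed subanalytic sets $S^j$ such that each $S^j\setminus S^{j-1}$ is a $j$-dimensional manifold or is empty, with the following extension property. If $S^{j-1}\subset W\subset S^j$, then every Lipschitz vector field on $W$ tangent to the strata extends to a Lipschitz vector field on the whole set tangent to the strata.

Stratify $Z$ and set $Z_0:=S^{m-1}$. Let $w_0\in S^j\setminus S^{j-1}$ with $j\ge m$. Applying the extension property to $W=S^{j-1}\cup\{w_0\}$, with zero data on $S^{j-1}$, we obtain tangent Lipschitz fields $v_1,\dots,v_m$ which are linearly independent at $w_0$, hence near $w_0$. Extend them to Lipschitz fields on $\R^{n+m}$. Put $V(w)\tau:=\sum\tau_iv_i(w)$, and let $\Psi(\cdot,\tau)$ be the time-one flow of this field. The flow preserves $Z$ by Nagumo's invariance theorem. The estimate follows from the Lipschitz continuity of the $v_i$.
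\end{proof}

Fix such a set $\Sigma$. In this section, $C$ may depend on $f,G,R,\Sigma$, while $C_m$ depends only on $m$. Write $V=(V^x,V^z)$ and define the $m\times m$ matrix
\[
J(w,A):=(Df(x)+A)V^x(w)+V^z(w).
\]
For $w\in\Sigma$, $|A|\le R+1$ and $|\tau|\le1$, we have
\begin{equation}\label{taylor}
|\varphi_A(\Psi(w,\tau))-\varphi_A(w)-J(w,A)\tau|\le C|\tau|^{1+\alpha}.
\end{equation}
Let $\sigma(w,A)$ be the least singular value of $J(w,A)$.

\begin{lemma}\label{sub}
For all $w\in\Sigma$ and $s>0$, the set $\{A\mid |A|\le R+1,\ \sigma(w,A)<s\}$ has measure at most $Cs^{1/m}$.
\end{lemma}

\begin{proof}
Since $V^z$ is injective on $\ker V^x$, it agrees there with an invertible matrix $T$. Then $T-V^z$ factors through $V^x$, so $J(w,A)=T$ for some $A$. Thus $P_w:=\det J(w,\cdot)$ is a nonzero polynomial of degree at most $m$. By compactness of $\Sigma$, the maximum of $|P_w|$ on the ball $|A|\le R+1$ is bounded below uniformly in $w$. On the set in question, $|P_w|\le Cs$. It remains to use the Remez-type inequality \cite{BG}: within a fixed ball, a polynomial $P$ of degree at most $m$ satisfies $|\{|P|\le\eta\}|\le C(\eta/\max|P|)^{1/m}$.
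\end{proof}

Let $r>0$ be small, $\emptyset\ne Q\subset\Sigma$, and $\widehat Q:=\{w\in Z\mid d(w,Q)\le r\}$. All estimates below are uniform in $Q$. We measure the robustness of solvability in $\widehat Q$ by
\[
\rob(A,y):=\inf\big\{\max|g|\ \big|\ g\in C(\widehat Q,\R^m),\ \varphi_A+g-y\mbox{ has no zero in }\widehat Q\big\}.
\]
A change of $(A,y)$ can be absorbed into $g$, so $\rob$ is Lipschitz with constant $R+1$. For $0<\de\le1$, define
\[
E_Q(\de):=\{(A,y)\mid |A|<R+\de,\ \ d(y,\varphi_A(Q))<\de,\ \ \rob(A,y)<\de\}.
\]
These sets are open, increase with $\de$, and lie in a bounded set independent of $Q$ and $r$.

\begin{lemma}\label{brouwer}
Let $r$ be small and $\de\le r^3$. If $w\in Q$, $|A|\le R+1$, $\sigma(w,A)\ge\de^{\alpha/4}$ and $|\varphi_A(w)-y|<2\de$, then $\rob(A,y)\ge\de$.
\end{lemma}

\begin{proof}
Let $\max|g|<\de$. For $|\tau|\le\de^{1/2}$, we have $\Psi(w,\tau)\in\widehat Q$. By \eqref{taylor}, the continuous mapping
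\[
\tau\mapsto\tau-J(w,A)^{-1}\big((\varphi_A+g)(\Psi(w,\tau))-y\big)
\]
is bounded on this ball by $\de^{-\alpha/4}(3\de+C\de^{(1+\alpha)/2})\le\de^{1/2}$. Brouwer's theorem gives a fixed point, hence a zero of $\varphi_A+g-y$ in $\widehat Q$.
\end{proof}

\subsection{The induction step}
The next lemma is the core of the proof. Set $\kappa:=\alpha/(16m^2n)$.

\begin{lemma}\label{step}
There is a $c_0=c_0(n,m,\alpha)>0$ such that, for all small $r$ and all $\de\le r^3$,
\[
|E_Q(\de^{\kappa/2})|\ge(1+c_0)\,|E_Q(\de)|.
\]
\end{lemma}

\begin{proof}
Denote $E:=E_Q(\de)$, $S:=E_Q(\de^{\kappa/2})\setminus E$ and $E_A:=\{y\mid(A,y)\in E\}$. For $(A,y)\in E$, let $w(A,y)$ be the first point of a fixed dense sequence in $Q$ satisfying $|\varphi_A(w)-y|<\de$. Its first component $x(A,y)$ is a Borel function.

Consider the random matrix $H:=t\Gamma$. Here $\Gamma$ has independent standard Gaussian entries, and $t$ is independent of $\Gamma$, with density $(t\kappa\log(1/\de))^{-1}$ on $[\de^{2\kappa},\de^\kappa]$. Set
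\[
T_{A,H}(y):=y+Hx(A,y),\qquad
u_{A,H}(\eta):=\frac{|\{y\in E_A\mid|\eta-T_{A,H}(y)|<\de\}|}{b_\de},
\]
where $b_\de$ is the volume of a $\de$-ball in $\R^m$.

\underline{Claim 1}. \emph{For each $(A,y)\in E$, with probability at least $1/2$,}
\[
\{A+H\}\times B(T_{A,H}(y),\de)\subset S.
\]
Put $w:=w(A,y)$ and choose $C_0$ such that $|\Gamma|\le C_0$ with probability at least $3/4$. On this event, any $\eta\in B(T_{A,H}(y),\de)$ satisfies
\[
|\varphi_{A+H}(w)-\eta|<2\de,\qquad |(A+H,\eta)-(A,y)|\le C\de^\kappa.
\]
As $\rob$ is Lipschitz, $(A+H,\eta)\in E_Q(\de^{\kappa/2})$. The density of $H$ does not exceed $\de^{-2\kappa mn}$. By Lemma~\ref{sub}, the probability that $|\Gamma|\le C_0$ and $\sigma(w,A+H)<\de^{\alpha/4}$ is at most
\[
C\de^{\alpha/(4m)-2\kappa mn}=C\de^{\alpha/(8m)}\le1/4.
\]
If $|\Gamma|\le C_0$ and $\sigma(w,A+H)\ge\de^{\alpha/4}$, then Lemma~\ref{brouwer} gives $(A+H,\eta)\notin E$.

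\underline{Claim 2}. \emph{For every $A$, $\ \mathbb E\int u_{A,H}^2\,d\eta\le C_m\kappa^{-1}|E_A|$.}

The left-hand side is at most
\begin{equation}\label{energy}
\frac1{b_\de}\int_{E_A}\int_{E_A}\mathbb P\big(|T_{A,H}(y)-T_{A,H}(y')|<2\de\big)\,dy'\,dy.
\end{equation}
The pairs with $\rho:=|y-y'|\le4\de$ contribute at most $4^m|E_A|$. Let $\rho>4\de$ and $\xi:=x(A,y)-x(A,y')$. The event in \eqref{energy} puts $H\xi$ in a ball of radius $2\de$ all of whose points have norm at least $\rho/2$. This is impossible if $\xi=0$. Otherwise, given $t$, the vector $H\xi$ is centred Gaussian with covariance $s^2I$, where $s=t|\xi|$. Since $dt/t=ds/s$, the probability is at most
\[
\frac{2^mb_\de}{\kappa\log(1/\de)}\int_0^\infty s^{-m}e^{-\rho^2/(8s^2)}\,\frac{ds}s
=\frac{C_mb_\de\,\rho^{-m}}{\kappa\log(1/\de)}.
\]
This bound does not involve $\xi$. The diameter of $E_A$ is less than $1/\de$, and the integral of $\rho^{-m}$ over $\{y'\mid4\de<\rho<1/\de\}$ is at most $C_m\log(1/\de)$. The claim follows.

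By Claim 1, the Cauchy--Schwarz inequality and Claim 2,
\[
\frac{|E|}2\le\mathbb E\iint u_{A,H}(\eta)\,\mathbf 1_S(A+H,\eta)\,d\eta\,dA
\le\big(C_m\kappa^{-1}|E|\big)^{1/2}|S|^{1/2}.
\]
Hence, $|S|\ge\kappa|E|/(4C_m)$.
\end{proof}

\subsection{Regularity}
\begin{proof}[Proof of Theorem~\ref{main}]
Apply Lemma~\ref{step} to $\de,\de^{\kappa/2},\de^{(\kappa/2)^2},\dots$ for as long as these numbers do not exceed $r^3$. With $\theta:=\log(1+c_0)/\log(2/\kappa)$, this yields
\[
|E_Q(\de)|\le C\Big(\frac{\log(1/r)}{\log(1/\de)}\Big)^\theta\qquad(\de\le r^3).
\]
Set $\Lambda:=(n+m+1)/\theta$, $r_k:=2^{-k}$ and $\de_k:=\exp(-r_k^{-\Lambda})$. Cover $\Sigma$ by at most $Cr_k^{-n-m}$ subsets $Q$ of diameter at most $r_k$. The corresponding sets $E_Q(\de_k)$ have total measure at most $Ck^\theta2^{-k}$. By the Borel--Cantelli lemma, almost every $(A,y)$ with $|A|<R$ lies in none of them once $k$ is large.

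Take such a pair, a large $k$, and $\de_{k+1}<t\le\de_k$. Let $w\in\Sigma$ satisfy $|\varphi_A(w)-y|<t$. For a set $Q$ of the cover containing $w$, we must have $\rob(A,y)\ge\de_k$. Thus, for any continuous $g$ with $|g|<t$, the equation $\varphi_A+g=y$ has a solution whose distance from $w$ is at most
\[
2r_k=4r_{k+1}\le4(\log(1/t))^{-1/\Lambda}\le(\log(1/t))^{-\gamma},\qquad\gamma:=1/(2\Lambda).
\]

The set $Z\setminus Z_0$ is covered by the relative interiors of countably many sets $\Sigma$. For every $A$, the set $\varphi_A(Z_0)$ is null because $\varphi_A$ is Lipschitz. If $y\notin\varphi_A(Z_0)$, then by compactness finitely many of the sets $\Sigma$ cover $\{w\in Z\mid|\varphi_A(w)-y|<t\}$ for small $t$. Hence, for almost every $(A,y)$ with $|A|<R$, the above conclusion holds with $Z$ in place of $\Sigma$.

Finally, let $R$ run through the positive integers. Given $A,y$ and $U$, all points $(x,z)\in\gph G$ with $x\in U$ and $|f(x)+Ax+z-y|<1$ belong to $Z$ when $R$ is large.
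\end{proof}

\begin{remark}\label{C11}
If $G=0$ and $f$ is locally $C^{1,1}$, then $Df(x)+A$ is surjective at all solutions for almost every $(A,y)$. Indeed, the triples $(x,\zeta,B)$ with $\zeta\in\R^m$, $|\zeta|=1$ and $\zeta^TB=0$ form a manifold of dimension $mn+m-1$. The exceptional pairs are its image under the locally Lipschitz mapping $A=B-Df(x)$, $y=f(x)+Ax$.
\end{remark}

\section{Failure of power moduli}\label{S3}

\begin{theorem}\label{nopower}
Let $n>m\ge2$. There exist $\alpha>0$ and a locally $C^{1,\alpha}$ mapping $f:\R^n\to\R^m$ with the following property. For almost every $(A,y)\in\PP$, there is a sequence $(x_k)$ converging to a point of $\Omega:=\{x\mid f(x)+Ax=y\}$ such that $t_k:=|f(x_k)+Ax_k-y|>0$ and
\[
\frac{d(x_k,\Omega)}{\exp(-(\log(1/t_k))^\beta)}\to\infty\quad\mbox{for every }\beta>2/3.
\]
In particular, $d(x_k,\Omega)/t_k^q\to\infty$ for every $q>0$.
\end{theorem}

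\subsection{Two constructions}\label{tools}
The first construction turns bad behaviour on small sets of parameters into bad behaviour almost everywhere.

\begin{lemma}\label{glue}
Let $n>m$ and $0<\alpha<\frac{n-m}{m(n+1)}$. There is a $\la\in(0,1)$ with the following property. Let the mappings $h_k:\R^n\to\R^m$ be uniformly bounded in $C^1(\overline B(0,2))$, and let $E_k\subset\BB$ be Borel sets with $|E_k|\ge(2/3)^k$ for large $k$. Then there is a $C^1$ mapping $f:\R^n\to\R^m$ such that, for almost every $\ell\in\PP$, one can find $c>0$, a bounded sequence $(a_k)$ and $p_k\in E_k$ satisfying
\[
(f+\ell)(a_k+\la^{k+1}x)=c\la^{(k+1)(1+\alpha)}(h_k+p_k)(x)\qquad(|x|\le1)
\]
for all large $k$. If the $h_k$ are uniformly bounded in $C^{1,\alpha}(\overline B(0,2))$, then $f$ is locally $C^{1,\alpha}$.
\end{lemma}

\begin{proof}
For small $\la$, choose $10\la$-separated points $\xi_0,\dots,\xi_{2S}\in B(0,1/2)$ with $S\ge\la^{-n}/C$. Define linear operators on $\PP$ by $R_i\ell(x):=\la^{-1-\alpha}\ell(\xi_i+\la x)$. Then
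\[
\|R_i\|\le2\la^{-2},\qquad\|R_i^{-1}\|\le2\la^\alpha,\qquad\det R_i=\la^{-\omega},\qquad\omega:=m+\alpha m(n+1)<n.
\]
Choose $\ell_1,\dots,\ell_{2S}$ independently and uniformly in $2\BB$. For a fixed $\ell\in\BB$, each event $|R_i(\ell+\ell_i)|\le1/2$ has probability at least $\la^\omega/C$. All such events with $i\le S$ fail with probability at most $\exp(-\la^{\omega-n}/C)$, and likewise for $i>S$. A $\la^2/4$-net of $\BB$ has cardinality polynomial in $1/\la$. We can therefore fix $\la$ and the $\ell_i$ so that, for every $\ell\in\BB$, at least two indices $i\ge1$ satisfy $R_i(\ell+\ell_i)\in\BB$.

For every finite word $w$ in the letters $1,\dots,2S$, choose $L_w$ independently and uniformly in $(1+\|R_0\|)\BB$. Let $\chi$ be smooth, equal to $1$ on $\overline B(0,1)$ and supported in $B(0,2)$. For $w$ of length $k$, and with $x^i:=(x-\xi_i)/\la$, define mappings supported in $B(0,1)$ by
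\[
f_w(x):=\sum_{i=1}^{2S}\big[\chi(x^i)\ell_i(x)+\la^{1+\alpha}f_{wi}(x^i)\big]+\la^{1+\alpha}\chi(x^0)(h_k+L_w)(x^0).
\]
Unfolding the recursion gives a series for $f_\emptyset$. Its terms of generation $k$ containing the $\ell_i$ have disjoint supports, first derivatives $O(\la^{k\alpha})$ and second derivatives $O(\la^{k(\alpha-1)})$. Their sum over $k$ is thus $C^{1,\alpha}$. The terms containing the $h_k$ all have disjoint supports, and their derivatives are $O(\la^{k\alpha})$. Their sum is $C^1$. Under the additional assumption it is $C^{1,\alpha}$, because the scaling preserves the H\"older seminorm of the derivative.

For $\ell\in\BB$, put $\ell^\emptyset:=\ell$ and $\ell^{wi}:=R_i(\ell^w+\ell_i)$. For $|x|\le1$,
\begin{align*}
(f_w+\ell^w)(\xi_i+\la x)&=\la^{1+\alpha}(f_{wi}+\ell^{wi})(x),\\
(f_w+\ell^w)(\xi_0+\la x)&=\la^{1+\alpha}(h_k+L_w+R_0\ell^w)(x).
\end{align*}
At least $2^k$ words of length $k$ have $\ell^w\in\BB$. The probability that none of them has $L_w+R_0\ell^w\in E_k$ is at most $\exp(-2^k|E_k|/C)$, which is summable. By the Borel--Cantelli lemma and Fubini's theorem, some choice of the $L_w$ gives the assertion for $f_\emptyset$ and almost every $\ell\in\BB$.

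To cover all of $\PP$, set $f(x):=\sum_{q\ge1}q^2f_\emptyset(x-3qe_1)$ and observe that $q^{-2}\ell(3qe_1+\cdot)\in\BB$ for large $q$.
\end{proof}

The second construction produces mappings from trees. Consider a rooted tree in which each node has finitely many children, and write $c^-$ for the parent of $c$. Suppose that each node carries a point $x_c\in\R^n$ and a matrix $A_c$, and each node other than the root $o$ carries a vector $v_c\in\R^m$. Let $x_o=0$ and define affine mappings with $D\ell_c=-A_c$ by
\[
\ell_o(x):=-A_ox,\qquad\ell_c(x):=\ell_{c^-}(x)+v_c-(A_c-A_{c^-})(x-x_c).
\]
The points $y_c(A):=\ell_c(x_c)+Ax_c$ satisfy
\begin{equation}\label{rec}
y_c(A)=y_{c^-}(A)+v_c+(A-A_{c^-})(x_c-x_{c^-}).
\end{equation}

Let $X_c$ be the closure of the set of points carried by $c$ and its descendants. Suppose that these sets are bounded, and that the sets $X_c$ of siblings at level $j$ are at least $5r_j$ apart, where $0<2r_{j+1}\le r_j$. For $c$ at level $j$, let $U_c$ be the closed $r_j$-neighbourhood of $X_c$. Choose a smooth $\chi_c:\R^n\to[0,1]$ which equals $1$ on $U_c$, is supported in the $2r_j$-neighbourhood of $X_c$, and satisfies $|D^i\chi_c|\le Cr_j^{-i}$ for $i=1,2$. The \emph{mapping of the tree} is
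\begin{equation}\label{tree}
h:=\ell_o+\sum_{c\ne o}\chi_c\,(\ell_c-\ell_{c^-}).
\end{equation}
Terms of the same level have disjoint supports. On $U_c$, the sum up to the level of $c$ equals $\ell_c$. If $c$ is the deepest node with $x\in U_c$, then
\begin{equation}\label{end}
h(x)+Ax=y_c(A)+(A-A_c)(x-x_c)+\chi_{c'}(x)\big(v_{c'}-(A_{c'}-A_c)(x-x_{c'})\big)
\end{equation}
for some child $c'$ of $c$. The last term is absent if $c$ is a leaf.

\subsection{A colouring lemma}
From now until the end of Section~\ref{S4}, constants $C$ depend only on $n$ and $m$. For a large integer $M$, put
\[
K:=M^3,\qquad\de:=K^{-M^2},\qquad b:=31mn.
\]
A \emph{cell} is a half-open cube of the grid of mesh $\de$ in $[0,1)^{m\times n}$. The point of the next lemma is that the number of colours is $\de^{-o(1)}$, while $b$ is independent of $M$.

\begin{lemma}\label{colour}
There are a union $\mathcal C$ of cells with $|\mathcal C|\ge1/2$, a mapping $X:\mathcal C\to B(0,\de)\subset\R^n$ constant on each cell, and a Borel colouring of $\mathcal C\times\R^m$ with at most $\de^{-16mn/M}$ colours, such that the following holds. If $(A,y)$ and $(A',y')$ have the same colour and
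\begin{equation}\label{inc}
|y'-y-(A'-A)X(A)|\le\de^b,
\end{equation}
then $A$ and $A'$ lie in the same cell.
\end{lemma}

\begin{proof}
Number the entries of a matrix by $\nu=1,\dots,mn$, and let entry $\nu$ be in row $k(\nu)$ and column $l(\nu)$. Expand it in base $K$ as $\sum_{p\ge1}a_{\nu p}K^{-p}$, and put $a_{\nu p}:=0$ for $p\le0$. Let $\mathcal C$ consist of the matrices with $a_{\nu p}\notin\{0,K-1\}$ for all $\nu$ and $1\le p\le M^2$. Then $|\mathcal C|\ge1-2mn/M\ge1/2$.

Write $p=iM+s$ with $0\le i<M$ and $1\le s\le M$. Call the position $(\nu,p)$ \emph{active} if $3\le s\le M-4$, and assign to it the \emph{time} $\tau(\nu,p):=3M\nu+i+s$. A time $j$ determines $\nu$, satisfies $j\le5mnM$, and is shared by at most $M$ positions. Define
\[
X(A):=\sum_{(\nu,p)\ \rm active}a_{\nu p}\,K^{p-3-6M\tau(\nu,p)}\,e_{l(\nu)},
\]
and let $X_j(A)$ be the sum of the terms with time less than $j$. As all times exceed $3M$, we have $|X(A)|<\de$. Put
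\[
u_{\nu p}:=\sum_{q\ge p}a_{\nu q}K^{p-q},\qquad\psi(u):=\int_0^u\lfloor v\rfloor\,dv.
\]
For each time $j$, with corresponding entry $\nu$, set
\[
H_j(A,y):=K^{6Mj}\big(y-AX_j(A)\big)_{k(\nu)}-K^{-3}\sum_{\tau(\nu,p)=j}\psi(u_{\nu p})\pmod1.
\]
The colour of $(A,y)$ records the digits at the $6mnM$ inactive positions with $1\le p\le M^2$. It also records, for each of the at most $2mnM$ times $j$, which of $K^5$ equal arcs contains $H_j(A,y)$. There are at most $K^{16mnM}=\de^{-16mn/M}$ colours.

Suppose that the colours agree and \eqref{inc} holds. We show by induction on $j$ that the digits of $A$ and $A'$ with time $j$ agree. Assume this for all earlier times, so that $X_j(A)=X_j(A')$. By \eqref{inc}, the difference of the first terms of $H_j(A',y')$ and $H_j(A,y)$ is within $K^{6Mj}\de^b\le K^{-5}$ of
\begin{equation}\label{diff}
K^{6Mj}\big((A'-A)(X(A)-X_j(A))\big)_{k(\nu)}.
\end{equation}

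Consider a term of \eqref{diff} coming from a position $(\nu',p)$, $p=iM+s$, with time $j+d$, $d\ge1$. It has the form $a_{\nu'p}K^q(a'-a)$, where $q=p-3-6Md$ and $a,a'$ are the entries of $A,A'$ in row $k(\nu)$ and column $l(\nu')$. The digits of $a$ and $a'$ agree at the positions $q+1,\dots,q+7$, that is, at
\[
(i-6d)M+s-2,\ \dots,\ (i-6d)M+s+4.
\]
Indeed, if $i<6d$, these positions are nonpositive. This includes the case $\nu'\ne\nu$, where $d>M$. Otherwise, $\nu'=\nu$ and each position is inactive or has time at most $j-5d+4<j$. So the term is within $K^{-6}$ of an integer. There are at most $mnM^2\le K$ such terms, and together they contribute at most $K^{-5}$ modulo $1$.

For a position $(\nu,p)$ with time $j$, the digits at $p-2$ and $p-1$ agree. Its term in \eqref{diff} is therefore congruent to $K^{-3}a_{\nu p}(u'_{\nu p}-u_{\nu p})$. Since the colours agree, $K^{-3}\sum_{\tau(\nu,p)=j}D_p$ is within $3K^{-5}$ of an integer, where
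\[
D_p:=\psi(u'_{\nu p})-\psi(u_{\nu p})-a_{\nu p}(u'_{\nu p}-u_{\nu p}).
\]
The function $\psi$ is convex and has slope $a_{\nu p}$ at $u_{\nu p}$, so $0\le D_p\le K^2$. By the definition of $\mathcal C$, the distance from $u'_{\nu p}$ to the integers is at least $1/K$. Hence, $D_p\ge1/K$ if $a'_{\nu p}\ne a_{\nu p}$. In that case $K^{-3}\sum D_p\in[K^{-4},M/K]$, a contradiction.
\end{proof}

\subsection{Almost solvable equations}
\begin{lemma}\label{block}
Let $n>m\ge2$. There is an $\alpha_0>0$ such that, for every large $M$, there exist a mapping $h:\R^n\to\R^m$ with $\|h\|_{C^{1,\alpha_0}}\le1$ and a Borel set $E\subset\BB$ with $|E|\ge\exp(-CM^2\log M)$, having the following property. For every $p\in E$, the mapping $h+p$ has no zero in $\overline B(0,1)$, while $|(h+p)(x)|\le e^{-M^3}$ for some $x\in\overline B(0,1/2)$.
\end{lemma}

\begin{proof}
Fix integers $N$ and $L\ge2$, depending only on $n$ and $m$, with
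\[
N(n-m)>n(b+1)+mn+m,\qquad(N-mn)L\ge m(N+1)+16mn+3.
\]
The first inequality implies $N>b+1>mn$. Put $\alpha_0:=1/N$, $r:=\de^N$, $\rho:=r\de$ and $\eps:=\rho^L$.

Let $W$ be a maximal $10\rho$-separated subset of the unit ball of $\R^m$. It has between $\rho^{-m}/C$ and $\rho^{-m}$ points. A \emph{label} is a pair $(a,v)$, where $a$ is the lower corner of a cell of $\mathcal C$ and $v\in W$. By the choice of $N$, we have $\de^{-mn}\rho^{-m}(10r)^n<\de^{(b+1)n}$. We can thus choose, one after another, $10r$-separated points $\xi(a,v)\in B(X(a),\de^{b+1})$.

Consider the tree of depth $M$ in which the children of each node are indexed by the labels. Put $A_o:=0$ and, for a node $c$ at level $j$ with label $(a,v)$,
\[
A_c:=A_{c^-}+\eps\de^{j-1}a,\qquad v_c:=\rho^{j-1}v,\qquad x_c:=x_{c^-}+r^{j-1}\xi(a,v).
\]
Then $|x_c|\le1/2$ and $X_c\subset\overline B(x_c,r^j)$, so the separation condition of Subsection~\ref{tools} holds with $r_j:=r^j$. Denote $\mathcal A_c:=A_c+\eps\de^j[0,1)^{m\times n}$, and write $c_i$ for the ancestor of $c$ at level $i$.

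Let $E_0$ be the set of $(A,y)$ such that $A\in\mathcal A_c$ and $|y-y_c(A)|\le\rho^M$ for some leaf $c$. If $(a,v)$ is the label of $c_{i+1}$, then \eqref{rec} gives
\begin{equation}\label{addr}
|y-y_{c_i}(A)-\rho^iv|\le C\eps\rho^i+\sum_{k>i}\rho^k\le2\rho^{i+1}.
\end{equation}
Consequently, $(A,y)$ determines its leaf, and $|E_0|\ge C^{-M}\eps^{mn}\ge\de\eps^{mn}$. Associate with $(A,y)$ the sequence of colours of the points
\[
(\hat A_i,\hat y_i):=\Big(\frac{A-A_{c_i}}{\eps\de^i},\ \frac{y-y_{c_i}(A)}{\eps\rho^i}\Big)\in\mathcal C\times\R^m\qquad(0\le i<M).
\]
This sequence is constant on a Borel set $E_1\subset E_0$ with $|E_1|\ge\de^{16mn+1}\eps^{mn}$. Keep only the leaves of the points of $E_1$ and their ancestors, and let $h$ be the mapping of the resulting tree.

The terms of level $j$ in \eqref{tree} are bounded by $2\rho^{j-1}$. Their first and second derivatives are bounded by $C\de^j/\rho$ and $C\de^j/(\rho r^j)$. Since $\de=r^{\alpha_0}$, interpolation gives $\|h\|_{C^{1,\alpha_0}}\le CM/\rho\le\rho^{-2}$. If $(A,y)\in E_1$ has leaf $c$, then $|h(x_c)+Ax_c-y|\le\rho^M$.

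\underline{Claim}. \emph{Let $(A,y)\in E_1$ have leaf $c$. Suppose that $h(x)+Ax=y$, where $x\in U_d$ and $d$ is a remaining node at level $j$. Then $d_i=c_i$ for all $0\le i\le j-L$.}

Take $(A',y')\in E_1$ whose leaf equals $d$ or descends from it. The quantities $|h(x)-\ell_d(x)|$, $|y'-y_d(A')|$ and $|(A'-A_d)(x-x_d)|$ are at most $C\rho^j$. Hence, $|h(x)+A'x-y'|\le C\rho^j$, that is,
\[
|y-y'-(A-A')x|\le C\rho^j.
\]
Suppose that $d_i=c_i$ and $i<j-L$. Since $y_{c_i}(A)-y_{c_i}(A')=(A-A')x_{c_i}$, division by $\eps\rho^i$ yields
\[
\big|\hat y_i-\hat y_i'-(\hat A_i-\hat A_i')\,r^{-i}(x-x_{c_i})\big|\le C\rho.
\]
As $x\in U_{d_{i+1}}$, the point $r^{-i}(x-x_{c_i})$ is within $\de^{b+1}+2r$ of $X(\hat A_i')$. By Lemma~\ref{colour}, $\hat A_i$ and $\hat A_i'$ lie in the same cell. So the labels of $c_{i+1}$ and $d_{i+1}$ have the same first component. Moreover, $|\hat y_i-\hat y_i'|\le C$. By \eqref{addr}, their second components differ by at most $4\rho+C\eps<10\rho$, and thus coincide. The claim follows by induction.

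Fix $A$ and suppose that $(A,y)\in E_1$ and $h(x)+Ax=y$ for some $x\in\overline B(0,1)\subset U_o$. Let $d$ be the deepest node with $x\in U_d$, and let $j$ be its level. By the claim, $A$ belongs to the cube $\mathcal A$ of the ancestor of $d$ at level $\max\{j-L,0\}$. At most $\de^{-mnL}\rho^{-mj}$ nodes of level $j$ have this property, and each of them satisfies $|A-A_d|\le C\eps\de^{j-L}$. By \eqref{end}, $y$ lies within $Cr^L\rho^j$ of one of the segments $y_d(A)+[0,1]\rho^jv$, $v\in W$. Since $m\ge2$, each such neighbourhood has measure at most $Cr^L\rho^{mj}$. The set of all these $y$ therefore has measure at most
\[
C(M+1)\,\de^{-mnL}\rho^{-m}r^L\le\de^{16mn+2}.
\]
The matrices $A$ range over a set of measure at most $\eps^{mn}$. Removing from $E_1$ the pairs with a solution in $\overline B(0,1)$ thus leaves at least half of its measure. It remains to multiply $h$ and the remaining pairs by $\rho^2$, and to recall that $\de=\exp(-3M^2\log M)$.
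\end{proof}

\begin{proof}[Proof of Theorem~\ref{nopower}]
Take $\alpha\le\alpha_0$ admissible in Lemma~\ref{glue}. For large $k$, let $h_k$ and $E_k$ be given by Lemma~\ref{block} with $M_k:=\lfloor\sqrt k/\log k\rfloor$; for the other $k$, put $h_k:=0$. Then $|E_k|\ge e^{-o(k)}$, and Lemma~\ref{glue} provides a locally $C^{1,\alpha}$ mapping $f$. For almost every $(A,y)$, we obtain a bounded sequence $(x_k)$ and a $c>0$ with
\[
d(x_k,\Omega)\ge\la^{k+1}/2,\qquad0<t_k\le c\exp(-M_k^3).
\]
If $\beta>2/3$, then $(\log(1/t_k))^\beta/k\to\infty$, which gives the required divergence. A subsequence of $(x_k)$ converges, and its limit lies in $\Omega$.
\end{proof}

\section{Failure of openness for $C^1$ mappings}\label{S4}

\begin{theorem}\label{noopen}
Let $m\ge3$ and $n\ge m+2$. There is a $C^1$ mapping $f:\R^n\to\R^m$ such that, for almost every $(A,y)\in\PP$, the equation $f(x)+Ax=y$ has a solution at which $f+A$ is not open.
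\end{theorem}

\begin{proof}
It suffices to find a $C^1$ mapping $h$ with such a solution in a fixed ball for all pairs in a bounded Borel set $E$ of positive measure. After rescaling, Lemma~\ref{glue} then applies with $h_k=h$ and $E_k=E$.

We construct an infinite tree. Its levels $j\ge1$ are grouped into consecutive \emph{stages} $s=s_0,s_0+1,\dots$, where $s_0$ is large. Within stage $s$, write
\[
t:=2^{-s},\qquad K:=s^{4mn+10},
\]
and let $\tau$ be the largest power of $2$ not exceeding $ts^{-4}$. A stage consists of $mn$ \emph{blocks}, one for each matrix position $(k,l)$. To each level $j$ of this block we assign a number $\beta_j$ and the $n\times m$ matrix $B_j:=\beta_je_le_k^T$. The number $\beta_j$ is zero at the first $s$ and the last $s$ levels of the block. In between, it moves from $0$ to $2/t$, then to $-2/t$, and back to $0$, in steps of $1/(Kt)$. A stage thus has between $8K$ and $CK$ levels.

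Each node $c$ at level $j$ is a pair consisting of a dyadic cube of matrices of side $\tau$, with centre $A_c$, and a closed cube in $\R^m$ of side $\rho_j$, with centre $u_c$. For the root, take any matrix cube of stage $s_0$ and $[0,1]^m$. Matrix cubes are subdivided at the first level of each stage and are otherwise unchanged. At every level $j$, each cube in $\R^m$ is divided into $K^m$ equal cubes, which are then shrunk about their centres by the factor $1-g_j$. Here $g_j:=s^{-2}$ at the first level $j_s$ of stage $s$, and $g_j:=s^{-2}/K$ at the other levels. Since $\sum g_j\le C/s_0$, the limiting Cantor set $Y\subset\R^m$ has $|Y|\ge1/2$.

Put $r_j:=s\rho_{j-1}$, $r_0:=2r_1$ and
\[
v_c:=u_c-u_{c^-},\qquad x_c:=x_{c^-}+B_jv_c+\xi_c.
\]
The vectors $\xi_c$ of siblings are chosen orthogonal to $e_l$ and $10r_j$-separated. A node has at most $CK^m$ children, so we can arrange that $|\xi_c|\le CK^{m/(n-1)}r_j$.

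\underline{Claim 1}. \emph{The mapping $h$ of this tree is well defined and $C^1$.}

We have $r_{j+1}\le2r_j/K$ and $m<n-1$. Hence, along any branch, the vectors $\xi$ after level $j$ sum to at most $r_j/2$. The vectors $B_iv$, $i>j$, of the current block are parallel to $e_l$ and sum to at most $C\rho_j/t$. Those of later blocks are preceded by at least $s$ levels with $\beta=0$, and sum to at most $C\rho_jK^{-s}/t\le r_j/2$. Thus,
\begin{equation}\label{needle}
X_c\subset x_c+[-C\rho_j/t,\,C\rho_j/t]\,e_l+\overline B(0,r_j).
\end{equation}
Projecting along $e_l$ shows that siblings are separated as required. If $A_c\ne A_{c^-}$, then $j=j_s$, and the same argument gives $X_c\subset\overline B(x_c,r_j)$. In all cases, on the support of $\chi_c$,
\begin{equation}\label{tilt}
|(A_c-A_{c^-})(x-x_c)|\le Ctr_j\le\rho_j,\qquad|\ell_c-\ell_{c^-}|\le C\rho_{j-1}.
\end{equation}
So \eqref{tree} converges uniformly, and $|h-\ell_c|\le C\rho_j$ on $U_c$. At any point, at most one of the functions $\chi_c$ has a nonzero gradient, and $|D\chi_c|\,|\ell_c-\ell_{c^-}|\le C/s$. It follows that the derivatives of all partial sums beyond level $j$ are within $C/s$ of $-A_c$ on $U_c$. Outside the sets $U_c$ of level $j$, these partial sums coincide. Their derivatives therefore converge uniformly.

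Let $U$ be the union of the sets $U_c$ of level $1$. Fix a matrix $A$ in the root cube with no dyadic rational entries. Call a node $c$ of stage $s$ \emph{near} if $\|A-A_c\|_\infty\le2t$, where $\|\cdot\|_\infty$ is the largest absolute value of an entry. Level $j$ has at most $Cs^{4mn}\rho_j^{-m}$ near nodes. By \eqref{needle}, each of them satisfies
\begin{equation}\label{near}
(h+A)(U_c)\subset B(y_c(A),C\rho_j).
\end{equation}
For $u\in Y$, let $(c_j)$ be the branch whose cubes contain $A$ and $u$. Put $x(u):=\lim x_{c_j}$ and $\Phi(u):=h(x(u))+Ax(u)=\lim y_{c_j}(A)$.

\underline{Claim 2}. \emph{The mapping $\Phi-{\rm id}$ is $1/2$-Lipschitz on $Y$.}

The matrices $\Delta_j:=A-A_{c_{j-1}}$ and $D_j:=\Delta_jB_j$ do not depend on $u$. By \eqref{rec},
\[
\Phi(u)-u=-u_o+\sum_jD_jv_{c_j}+\sum_j\Delta_j\xi_{c_j}.
\]
Since $\Delta_j$ changes only where $B_j=B_{j+1}=0$, we have $|D_j|\le Cs^{-4}$ and $|D_{j+1}-D_j|\le Cs^{-4}/K$. Suppose that the branches of $u$ and $u'$ first differ at level $j$. Then $|u-u'|\ge s^{-2}\rho_j/K$. Summation by parts gives
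\[
\sum_{i\ge j}D_iv_{c_i}=D_j(u-u_{c_{j-1}})+\sum_{i\ge j}(D_{i+1}-D_i)(u-u_{c_i}).
\]
Consequently, the values of $\Phi-{\rm id}$ at $u$ and $u'$ differ by at most
\[
Cs^{-4}|u-u'|+Cs^{-4}\rho_j/K+CtsK^2\rho_j\le Cs^{-2}|u-u'|.
\]
This proves the claim. By Kirszbraun's theorem, we extend $\Phi$ to a bi-Lipschitz homeomorphism of $\R^m$ with the same bound.

\underline{Claim 3}. \emph{We have $(h+A)(U)\subset\Phi(Y)\cup\bigcup_sN_s$, where the $\rho_{j_{s+2}-2}$-neighbourhood $N_s^+$ of $N_s$ has measure at most $Cs^{-10}$.}

The set $N_s$ consists of two kinds of pieces.

(a) Let $c$ be a near node at a level $j$ of stage $s$. Take the image under $h+A$ of the points $x$ for which $c$ is the deepest node with $x\in U_c$. By \eqref{end} and \eqref{needle}--\eqref{near}, it lies in $B(y_c(A),C\rho_j)$, within $Ctr_j$ of one of the at most $CK^m$ affine subspaces
\[
y_c(A)+{\rm span}\{(A-A_c)e_l,\,v_{c'}\}.
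\]
As $m\ge3$, this region has measure at most $CK^m\rho_j^{m-1}tr_j$. The sum over all near nodes of the stage is at most $2^{-s}$ times a fixed power of $s$.

(b) Consider a matrix cube of stage $s$ for which $\Delta:=A-A_c$ satisfies $t/2<\|\Delta\|_\infty\le2t$. Choose $(k,l)$ with $|\Delta_{kl}|>t/2$, and a level $j$ in block $(k,l)$ with $|1+\Delta_{kl}\beta_j|\le2/K$. Take the sets $(h+A)(U_c)$ for the nodes $c$ of level $j$ with this matrix cube. By \eqref{rec}, we have $|y_c(A)-y_{c^-}(A)|\le C\rho_{j-1}$, and the $k$th coordinate of this difference is
\[
(1+\Delta_{kl}\beta_j)(v_c)_k+(\Delta\xi_c)_k=O(\rho_j).
\]
By \eqref{near}, the sets belonging to the children of one node lie in a box with one side $C\rho_j$ and the other sides $C\rho_{j-1}$. The total measure of these boxes, over all matrix cubes of this kind, is at most $Cs^{4mn}/K=Cs^{-10}$.

Stage $s+1$ has at least $8K$ levels, so $\rho_{j_{s+2}-2}$ is smaller than all the thicknesses $tr_j$ and $\rho_j$ above. The bounds therefore persist for $N_s^+$.

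Now follow the chain of nodes $c$ with $x\in U_c$, for a given $x\in U$. It starts with near nodes. If $\|A-A_c\|_\infty\le t/2$ in one stage, then the nodes of the next stage are near as well. So either $x$ is accounted for in (a) or (b), or the chain is infinite and $A_c\to A$. In the last case all its matrix cubes contain $A$, and $x=x(u)$ for some $u\in Y$.

\underline{Claim 4}. \emph{Almost no point of $Y_A:=\Phi(Y)\setminus\bigcup_sN_s^+$ is interior to $(h+A)(U)$.}

Let $\Phi(u)\in Y_A$ be an interior point. Let $P_s$ be the cube of level $j_s$ containing $u$, taken before shrinking, and let $H_s$ be the part removed by shrinking. Then $H_s\cap Y=\emptyset$ and $|H_s|\ge s^{-2}|P_s|$. The diameter of $\Phi(P_s)$ is less than $\rho_{j_s-2}$, so $\Phi(P_s)$ misses $N_{s'}$ for all $s'\le s-2$. For large $s$, the set $\Phi(H_s)$ lies in $(h+A)(U)$ and misses $\Phi(Y)$. Hence,
\[
\Phi(H_s)\subset\bigcup_{s'\ge s-1}N_{s'}.
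\]
The right-hand side has measure at most $Cs^{-9}$. The union of all cubes $P_s$ with this property thus has measure at most $Cs^{-7}$. The points lying in these unions for all large $s$ form a null set, which proves the claim.

Finally, $|Y_A|\ge2^{-m-1}-Cs_0^{-9}\ge2^{-m-2}$. Let $X$ be the union of the compact sets $X_c$ of level $1$. It contains all points $x(u)$ and lies in the interior of $U$. The set
\[
E:=\{(A,y)\mid A\mbox{ is in the root cube},\ y\in(h+A)(X)\setminus{\rm int}\,(h+A)(U)\}
\]
is bounded and Borel. It has positive measure by Claim 4 and Fubini's theorem.
\end{proof}

\section{Optimality conditions}\label{S5}

A regularity estimate allows one to remove the constraints from an optimization problem. Consider the problem
\begin{equation}\label{P}
\mbox{minimize }f_0(x)\quad\mbox{subject to}\quad x\in S,\quad f(x)+Ax-y\in D,
\end{equation}
where $S\subset\R^n$ and $D\subset\R^m$ are closed and semialgebraic.

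\begin{corollary}
{\rm(i)} Let $f$ be locally $C^{1,\alpha}$, $0<\alpha\le1$, and let $\mu$ be given by \eqref{mu} with $\gamma$ from Theorem~\ref{main}. For almost every $(A,y)$, the following holds for all objectives $f_0$ simultaneously. If $\bar x$ is a local solution of \eqref{P} and $f_0$ is $L$-Lipschitz near $\bar x$, then $\bar x$ is a local minimizer on $S$ of
\[
f_0(x)+L\,\mu\big(d(f(x)+Ax-y,D)\big).
\]

{\rm(ii)} Let $n>m\ge2$, $S=\R^n$, $D=\{0\}$, and let $f$ be as in Theorem~\ref{nopower}. For almost every $(A,y)$, there are a Lipschitz $f_0$ and a solution $\bar x$ of \eqref{P} which is not a local minimizer of $f_0(x)+L|f(x)+Ax-y|^q$ for any $L,q>0$.
\end{corollary}

\begin{proof}
Let $\Omega$ be the feasible set.

(i) Put $G(x):=-D$ for $x\in S$ and $G(x):=\emptyset$ otherwise. By Theorem~\ref{main}, $d(x,\Omega)\le\mu(d(f(x)+Ax-y,D))$ for $x\in S$ near $\bar x$. Following the standard argument \cite{Cla}, take a point $x'\in\Omega$ nearest to $x$. Then $f_0(\bar x)\le f_0(x')\le f_0(x)+Ld(x,\Omega)$.

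(ii) Take $f_0:=-d(\cdot,\Omega)$ and the limit $\bar x$ of the sequence in Theorem~\ref{nopower}. The penalized function vanishes at $\bar x$ and is negative at $x_k$ for large $k$.
\end{proof}

\section{Concluding remarks}\label{S6}

For equations with $m\ge3$ and $n\ge m+2$, almost every affine perturbation yields linear regularity in the class $C^{1,1}$, and logarithmic sub- and semiregularity in every class $C^{1,\alpha}$, $\alpha>0$. It need not yield a power error bound when $\alpha$ is small, nor openness in the class $C^1$. Several questions remain.

1) For small $\alpha$, we have not found the optimal modulus. Theorems~\ref{main} and \ref{nopower} leave a gap between $(\log(1/t))^{-\gamma}$ and $\exp(-(\log(1/t))^\beta)$, $\beta>2/3$. It resembles the gap between the bounds of Roth and Behrend for sets without three-term progressions.

2) The infimum of the exponents $\alpha$ for which power moduli are generic is not determined here.

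3) Theorem~\ref{noopen} leaves open the cases $n>m=2$ and $n=m+1\ge4$.

\begin{thebibliography}{99}\small
\bibitem{Bates} S. M. Bates, \emph{Toward a precise smoothness hypothesis in Sard's theorem}, Proc. Amer. Math. Soc., 117 (1993), 279--283.
\bibitem{Beh} F. A. Behrend, \emph{On sets of integers which contain no three terms in arithmetical progression}, Proc. Natl. Acad. Sci. USA, 32 (1946), 331--332.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv., 7 (1973), 345--356.
\bibitem{CFK} R. Cibulka, M. Fabian and A. Y. Kruger, \emph{On semiregularity of mappings}, J. Math. Anal. Appl., 473 (2019), 811--836.
\bibitem{Cla} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.
\bibitem{CPZ} A. Cohen, C. Pohoata and D. Zakharov, \emph{Lower bounds for incidences}, Invent. Math., 240 (2025).
\bibitem{Cor} A. C\'ordoba, \emph{The Kakeya maximal function and the spherical summation multipliers}, Amer. J. Math., 99 (1977), 1--22.
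\bibitem{DR} A. L. Dontchev and R. T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.
\bibitem{Fal} K. J. Falconer, \emph{Sets with prescribed projections and Nikodym sets}, Proc. London Math. Soc., 53 (1986), 48--64.
\bibitem{FKR} A. Ferone, M. V. Korobkov and A. Roviello, \emph{On some universal Morse--Sard type theorem}, arXiv:1706.05266.
\bibitem{FQ} H. Frankowska and M. Quincampoix, \emph{H\"older metric regularity of set-valued maps}, Math. Program., 132 (2012), 333--354.
\bibitem{HPVZ} Z. Hunter, C. Pohoata, J. Verstra\"ete and S. Zhang, \emph{Large point-line matchings and small Nikodym sets}, preprint, 2026.
\bibitem{Iof07} A. D. Ioffe, \emph{A Sard theorem for tame set-valued mappings}, J. Math. Anal. Appl., 335 (2007), 882--901.
\bibitem{Iof08} A. D. Ioffe, \emph{Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale--Sard theorems}, Proc. Amer. Math. Soc., 136 (2008), 3111--3119.
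\bibitem{Iof13} A. D. Ioffe, \emph{Nonlinear regularity models}, Math. Program., 139 (2013), 223--242.
\bibitem{Kau68} R. Kaufman, \emph{On Hausdorff dimension of projections}, Mathematika, 15 (1968), 153--155.
\bibitem{Kau79} R. Kaufman, \emph{A singular map of a cube onto a square}, J. Differential Geom., 14 (1979), 593--594.
\bibitem{KKT} P. Q. Khanh, A. Y. Kruger and N. H. Thao, \emph{An induction theorem and nonlinear regularity models}, SIAM J. Optim., 25 (2015), 2561--2588; arXiv:1410.3032.
\bibitem{LP} J. H. Lee and T.-S. Pham, \emph{Openness, H\"older metric regularity and H\"older continuity properties of semialgebraic set-valued maps}, arXiv:2004.02188.
\bibitem{Mar} J. M. Marstrand, \emph{Some fundamental geometrical properties of plane sets of fractional dimensions}, Proc. London Math. Soc., 4 (1954), 257--302.
\bibitem{Par} A. Parusi\'nski, \emph{Lipschitz stratification of subanalytic sets}, Ann. Sci. \'Ecole Norm. Sup., 27 (1994), 661--696.
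\bibitem{Rou} T. Roubal, \emph{Anisotropic higher-order semiregularity of degenerate generalized equations}, arXiv:2607.29114.
\bibitem{Sard} A. Sard, \emph{The measure of the critical values of differentiable maps}, Bull. Amer. Math. Soc., 48 (1942), 883--890.
\bibitem{Saw} E. Sawyer, \emph{Families of plane curves having translates in a set of measure zero}, Mathematika, 34 (1987), 69--76.
\bibitem{Whi} H. Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J., 1 (1935), 514--517.
\end{thebibliography}

\end{document}
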